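\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\vars}{{\tt vars}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Inapproximability of Delta-Decomposition and Positive Formula Size for Positive DNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finest $\Delta$-decomposition of a positive DNF can be computed in polynomial time, but the components obtained need not be the smallest ones. We determine how far they can be improved in the worst case. For every $0<\eps<1/2$, it is NP-hard to tell whether an irredundant positive DNF of size $N$ has a $\Delta$-decomposition into positive DNFs of total size at most $N^{\eps}$, or has no equivalent negation-free formula, of any depth, smaller than $N^{1-\eps}$. For a fixed number $k$ of positive components and a DNF with $m$ terms, the known algorithm approximates the least total number of terms within $m^{1-1/k}$, and this exponent is optimal unless $\mathrm{P}=\mathrm{NP}$.
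\end{abstract}

\section{Introduction}

One reason to decompose a boolean function is to write it more briefly. Ponomaryov \cite{Pon}, extending the variable disjoint case \cite{EP}, studied representations of a positive DNF as a conjunction of DNFs whose common variables lie in a given set $\Delta$. He showed that the finest such $\Delta$-decomposition is computable in polynomial time and proposed conjunctive decomposition as a step in multilevel minimization. His algorithm finds the finest partition of the variables outside $\Delta$ and returns the corresponding projections of the input.

The partition is unique, but for $\Delta\neq\varnothing$ the components are not. For example, let $\Delta=\{d_1,d_2,d_3,d_4\}$ and consider
\[
xyd_1d_3\vee xyd_1d_4\vee xyd_2d_3\vee xyd_2d_4\ \equiv\ (xd_1\vee xd_2)\,(yd_3\vee yd_4).
\]
The components on the right have two terms each, while the projections onto $\Delta\cup\{x\}$ and $\Delta\cup\{y\}$ have four. One would like an algorithm that finds small components whenever they exist. Failing that, one might hope to reach a comparable size by allowing more levels of conjunctions and disjunctions.

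Several neighbouring minimization problems are known to be hard. Buchfuhrer and Umans \cite{BU} proved that minimizing general formulas is $\Sigma_2^p$-complete under Turing reductions. Goldsmith, Hagen, and Mundhenk \cite{GHM} studied the conversion opposite to ours, from a positive formula to its smallest DNF. For positive DNFs arising as provenance of database queries, Makhija and Gatterbauer \cite{MG} showed that exact minimal factorization is NP-hard.

The closest result that we know of is due to Cavalar, de Rezende, Gray, and Santhanam \cite{CRGS}. Under the randomized Exponential Time Hypothesis, they rule out $N^{1-\eps}$-approximation of monotone formula and circuit size in time $N^{o(\log N)}$. Their input is a list of labelled examples, that is, a partial function, and a small formula may behave arbitrarily elsewhere. A DNF leaves no such freedom: a reduction has to list every minimal true assignment of the small formula without knowing that formula.

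In this paper, we show that neither of the two hopes above can be realized unless $\mathrm{P}=\mathrm{NP}$. For a fixed number $k$ of components and a DNF with $m$ terms, projections approximate the least number of terms within $m^{1-1/k}$, and no smaller exponent is achievable (Theorem~\ref{Thm:Fixed}). Our main result, Theorem~\ref{Thm:Main}, concerns an unrestricted number of components. It is NP-hard to distinguish DNFs of size $N$ with a $\Delta$-decomposition of size $N^\eps$ from DNFs for which every equivalent positive formula has size at least $N^{1-\eps}$. Thus, for factoring a positive DNF into a positive formula, returning the input unchanged already attains the best approximation exponent. Compared with \cite{CRGS}, the function is total, the assumption is only $\mathrm{P}\neq\mathrm{NP}$, and the small formula has depth three. On the other hand, our lower bound is for formulas without negations and does not cover circuits. In our hard instances $\Delta$ is large, and every component has just one variable outside it.

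\section{Preliminaries}

A \emph{positive formula} is a binary tree with $\wedge$ or $\vee$ at each inner node and a variable at each leaf. Its \emph{size} $|F|$ is the number of leaves. Likewise, the size of a DNF is the number of occurrences of variables in it. Terms are identified with their sets of variables, and assignments with their sets of true variables. A formula $F$ \emph{separates} a pair $(A,B)$ of assignments if $F(A)=1$ and $F(B)=0$.

A positive DNF is \emph{irredundant} if none of its terms contains another. Its terms are then exactly its minimal true assignments, and they occur in every equivalent positive DNF. The \emph{projection} $\varphi|_U$ of a positive DNF $\varphi$ is obtained by setting all variables outside $U$ to $1$ and deleting redundant terms.

\begin{definition}[$\Delta$-decomposition \cite{Pon}]
Let $\varphi$ be a positive DNF and $\Delta\subseteq\vars(\varphi)$. Let $V_1,\ldots,V_k$, with $k\geqslant2$, be nonempty sets that partition $\vars(\varphi)\setminus\Delta$. A \emph{$\Delta$-decomposition} of $\varphi$ with this partition is a list of positive DNFs $\psi_1,\ldots,\psi_k$ such that $\varphi\equiv\psi_1\wedge\ldots\wedge\psi_k$ and $\varnothing\neq\vars(\psi_i)\setminus\Delta\subseteq V_i$ for all $i$. Its \emph{size} is the sum of the sizes of the $\psi_i$.
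\end{definition}

The algorithm of \cite{Pon} finds the finest partition for which a $\Delta$-decomposition exists and outputs the components $\varphi|_{V_i\cup\Delta}$. These have the following guarantee.

\begin{lemma}[Quality of Projections]\label{Lem:Proj}
Let $\varphi$ be an irredundant positive DNF with $m$ terms. Suppose it has a $\Delta$-decomposition with partition $V_1,\ldots,V_k$ and $t$ terms in total. Then the projections $\varphi|_{V_i\cup\Delta}$ have at most $\min(2^{|\Delta|},m^{1-1/k})\cdot t$ terms in total.
\end{lemma}
\begin{proof}
Let the component $\psi_i$ have $t_i$ terms. Multiplying out gives $m\leqslant t_1\cdots t_k$, so $t\geqslant km^{1/k}$. The projections have at most $km$ terms, which gives the second bound. The first follows from $\varphi|_{V_i\cup\Delta}\equiv\psi_i\wedge\varphi|_\Delta$. \qed
\end{proof}

We use two published results. Both hold under deterministic polynomial time reductions, and all our reductions are of this kind.

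\begin{proposition}[Graph Colouring \cite{FK,Zuc}]\label{Prop:Col}
For every $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\delta$ from those of chromatic number at least $n^{1-\delta}$.
\end{proposition}

\begin{proposition}[Balanced Hypergraph Colouring \cite{GL}]\label{Prop:GL}
For all integers $Q,k\geqslant2$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph: some $k$-colouring of the vertices uses every colour at least $Q-1$ times in every edge; or every $k$-colouring has a monochromatic edge.
\end{proposition}

Instances of bounded size do not affect NP-hardness, so we always assume that graphs are large enough in terms of the fixed constants.

\section{Graphs, Tournaments, and Formulas}

This section collects four tools for Section~\ref{Sect:Main}. A \emph{biclique} of a graph is a set $X\times Y$ all of whose elements are ordered pairs of adjacent vertices.

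\begin{lemma}[Colouring with Few Bicliques]\label{Lem:Graph}
Let $0<\delta<1/4$. Consider $n$-vertex graphs in which the ordered pairs of adjacent vertices are covered by at most $n^\delta$ bicliques. For these graphs, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(Y)] the chromatic number is at most $n^\delta$;
\item[(N)] some set $W$ of at least $n^{1-\delta}$ vertices contains no independent set of more than $n^\delta$ vertices.
\end{itemize}
\end{lemma}
\begin{proof}
Take an instance of Proposition~\ref{Prop:Col} for $\delta/2$, with a vertex set $V_0$ of size $n_0$. Put $t=\lceil3/\delta\rceil$ and $n=n_0^t$. Join two tuples in $V_0^t$ if their entries are adjacent in at least one position. Fixing a position and the two entries in it gives a biclique, so $tn_0^2\leqslant n^\delta$ bicliques suffice. If the original graph is $n_0^{\delta/2}$-colourable, colouring tuples entrywise gives (Y).

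Suppose its chromatic number is at least $n_0^{1-\delta/2}$. Delete independent sets of more than $2n_0^{\delta/2}$ vertices for as long as possible. At most $n_0^{1-\delta/2}/2$ sets are deleted, so the remaining set $W_0$ has at least $n_0^{1-\delta/2}/2\geqslant n_0^{1-\delta}$ vertices. Its independent subsets have at most $2n_0^{\delta/2}\leqslant n_0^\delta$ vertices. An independent subset of $W=W_0^t$ projects to an independent subset of $W_0$ in each position. This gives (N). \qed
\end{proof}

The next lemma uses a lexicographic power of a tournament of constant size, in the manner of Abbott's product construction of Ramsey graphs \cite{Abb}. The relation it provides is not transitive.

\begin{lemma}[Ordered Subsequences]\label{Lem:Tour}
For every $0<\eta<1$ there is $0<\theta(\eta)<\eta$ with the following property. On a set of $n$ elements, $n$ large enough, one can construct in polynomial time a reflexive antisymmetric relation $\preceq$ such that every sequence of at least $n^\eta$ pairs $(v_i,u_i)$ with $v_i\preceq u_i$ has a subsequence of length at least $n^{\theta(\eta)}$ in which $v_i\preceq u_j$ whenever $i<j$.
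\end{lemma}
\begin{proof}
Fix an integer $b$ and an even integer $K$ with $4\log_2b<K\leqslant b^{\eta/2}/12$. There is a tournament on $b$ \emph{digits} with an arc from any set of $K$ digits to any set of $K$ digits. Indeed, it suffices to ensure this for disjoint sets of $K/2$ digits, and a random tournament fails with probability at most $b^K2^{-K^2/4}<1$.

For strings $v,u$ of $r$ digits, put $v\preceq u$ if $v=u$ or if, at the first position where they differ, there is an arc from the digit of $v$ to the digit of $u$. Call a subsequence \emph{good} if $v_i\preceq u_j$ for all $i<j$ in it. Let $\gamma=1/\log_2(12b)$. We show by induction on $r$ that a sequence of $\tau\geqslant1$ pairs with $v_i\preceq u_i$ has a good subsequence of length at least
\begin{equation}\label{Eq:Good}
\frac1{2b^2}\left(\frac{\tau}{(12K)^r}\right)^{\gamma}.
\end{equation}
For $r=0$ the whole sequence is good, so let $r\geqslant1$.

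Suppose that in at least $\tau/2$ pairs the two strings have different first digits. At least $\tau/(2b^2)$ of these have the same ordered pair of first digits, and they form a good subsequence.

Otherwise, keep the $\tau'\geqslant\tau/2$ pairs whose strings share their first digit, and call it the digit of the pair. If some digit belongs to at least $\tau'/(6K)\geqslant\tau/(12K)$ pairs, remove it from these pairs and apply the induction hypothesis to them.

In the remaining case every digit belongs to fewer than $\tau'/(6K)$ pairs, so $\tau'>6K$. Cut the sequence into an initial and a final part, each of length at least $\tau'/3$. Call a digit frequent in a part if it occurs there at least $\tau'/(6b)$ times. Other digits account for at most $\tau'/6$ pairs of a part, so each part has at least $K$ frequent digits. Choose an arc from a frequent digit $a$ of the initial part to a frequent digit $a'$ of the final part. Apply the induction hypothesis to the pairs with digit $a$ in the initial part, and to those with digit $a'$ in the final part. Each group has at least $\tau/(12b)$ pairs. The concatenation of the two good subsequences is good, and (\ref{Eq:Good}) follows from $2(12b)^{-\gamma}=1$.

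Finally, encode the $n$ elements by distinct strings of length $r=\lceil\log_bn\rceil$. Since $(12K)^r\leqslant(bn)^{\eta/2}$, we may take $\theta(\eta)=\eta\gamma/3$. \qed
\end{proof}

We also cut formulas into pieces, as is done in formula balancing \cite{BB}.

\begin{lemma}[Covering by Smaller Formulas]\label{Lem:Cover}
Let $F$ be a positive formula and $h\geqslant1$. There is a family of at most $20h$ positive formulas, each a single variable or of size at most $|F|/h$, such that every pair separated by $F$ is separated by a member of the family.
\end{lemma}
\begin{proof}
A pair separated by a node is separated by one of its children, and hence by a leaf. So the leaves suffice if $|F|<2h$.

Otherwise put $\lambda=|F|/(2h)\geqslant1$ and mark nodes from the bottom up. The \emph{holes} of a node are its topmost marked proper descendants. Its \emph{piece} is its subtree without the subtrees at the holes. Mark a node if its piece contains at least $\lambda$ leaves of $F$, if it has two holes, or if it is the root. A child contributes at most one hole and fewer than $\lambda$ leaves to the piece of its parent. Hence every piece has at most two holes and fewer than $2\lambda=|F|/h$ leaves.

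The pieces of the marked nodes partition $F$ and form a tree. At most $2h$ of them contain $\lambda$ or more leaves, and these include all pieces without holes. There are fewer pieces with two holes than without holes. So there are at most $4h+1\leqslant5h$ marked nodes. Fill the holes of their pieces with constants in all possible ways, simplify, and discard constant formulas. This gives at most $20h$ formulas.

If $F$ separates $(A,B)$, take a lowest marked node whose subformula separates $(A,B)$. The subformula $H$ at any of its holes satisfies $H(A)\leqslant H(B)$. Replacing $H$ by the constant $H(A)$ preserves the value on $A$ and cannot increase the value on $B$. The resulting member of the family separates $(A,B)$. \qed
\end{proof}

The last tool is due to Raz and McKenzie \cite{RM}. Let $D\subseteq V^I$ and $l\in I$. An \emph{$l$-line} of $D$ is a maximal nonempty subset whose tuples agree outside coordinate $l$. Deleting coordinate $l$ from all tuples gives a set $D_{-l}$, whose elements correspond to the $l$-lines. We call $D$ \emph{$\tau$-thick} if it is nonempty and, for all $l\in I$, every $l$-line has at least $\tau$ elements.

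\begin{lemma}[Thick Sets]\label{Lem:Thick}
Let $D\subseteq V^I$ be nonempty and $|I|\leqslant L$.
\begin{itemize}
\item[a.] If $D$ is $\tau$-thick, then so are $D_{-l}$ and every nonempty set $\{d\in D\mid d_l=x\}_{-l}$.
\item[b.] If $|D|\geqslant2L\tau|D_{-l}|$ for all $l\in I$, then $D$ has a $\tau$-thick subset with at least $|D|/2$ elements.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), coordinate $l$ is constant on every line in another direction, so deleting it preserves the size of that line. For (b), repeatedly delete a line with fewer than $\tau$ remaining elements. Each line is deleted at most once, so at most $\tau\sum_l|D_{-l}|\leqslant|D|/2$ elements are lost. \qed
\end{proof}

\section{$\Delta$-decomposition into a Fixed Number of Components}

We first show that the exponent in Lemma~\ref{Lem:Proj} cannot be lowered.

\begin{theorem}[Optimality of Projections for $k$ Components]\label{Thm:Fixed}
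Fix $k\geqslant2$ and $0<\eps<1/4$. Let $\varphi$ be an irredundant positive DNF with $m$ terms whose finest partition with respect to a given set $\Delta$ has $k$ blocks. It is NP-hard to distinguish the following cases:
\begin{itemize}
\item[a.] $\varphi$ has a $\Delta$-decomposition with $k$ components and at most $m^{1/k+\eps}$ terms in total;
\item[b.] every conjunction of at most $k$ positive DNFs equivalent to $\varphi$ has at least $m^{1-\eps}$ terms in total.
\end{itemize}
\end{theorem}
\begin{proof}
Take $Q\geqslant2/\eps$ and a hypergraph $(U,E)$ from Proposition~\ref{Prop:GL}, with $E\neq\varnothing$. Put $K=Qk$ and $M=(|E|+1)^{K+1}$. For $i\in U$ and $J\subseteq U$, let
\[
C_i=\bigvee_{a=1}^{M}x_{i,a}\ \vee\bigvee_{e\in E,\ i\notin e}z_e,
\qquad
f_J=\Big(\bigvee_{e\in E}z_e\Big)\wedge\bigwedge_{i\in J}C_i .
\]
A minimal true assignment of $f_J$ consists of the variables $z_e$ for a nonempty set $Z\subseteq E$, together with one variable $x_{i,a}$ for each $i\in J\cap\bigcap Z$. Moreover, $|Z|\leqslant K+1$: the intersection is preserved if we keep one edge $e\in Z$ and, for each $i\in e\setminus\bigcap Z$, one edge of $Z$ that misses $i$. So there are at most $M$ choices of $Z$. The irredundant DNF of $f_J$ therefore has at most $M^{1+\max_e|e\cap J|}$ terms and is computable in polynomial time.

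Let $\varphi$ be the irredundant DNF of $f_U\wedge p_1\wedge\ldots\wedge p_k$, where the $p_j$ are new variables, and let $\Delta$ consist of its other variables. The finest partition is $\{p_1\},\ldots,\{p_k\}$. Each edge $e$ yields $M^K$ minimal true assignments of $f_U$ with $Z=\{e\}$, so $M^K\leqslant m\leqslant M^{K+1}$.

In the first case of Proposition~\ref{Prop:GL}, each colour class $J_j$ meets each edge in at most $K-(k-1)(Q-1)=Q+k-1$ vertices. The irredundant DNFs of $p_j\wedge f_{J_j}$ form a $\Delta$-decomposition with at most $kM^{Q+k}\leqslant M^{Q+k+1}\leqslant m^{1/k+\eps}$ terms.

In the second case, take a conjunction of at most $k$ positive DNFs equivalent to $\varphi$ and set all $p_j$ to $1$. For each $i\in U$, some component rejects the assignment in which exactly the variables of $C_i$ are false. Being positive, this component implies $C_i$. Colour $i$ by such a component. Some edge $e$ is monochromatic, so one component $\psi$ implies $C_i$ for all $i\in e$. Each of the $M^K$ assignments $\{z_e\}\cup\{x_{i,a_i}\mid i\in e\}$ contains a term of $\psi$. This term meets every $C_i$ with $i\in e$, so it contains all the $x_{i,a_i}$. Hence these terms are distinct, and $\psi$ has at least $M^K\geqslant m^{1-\eps}$ terms. \qed
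\end{proof}

These functions have short CNFs, so they become easy when more components are allowed. The construction in the next section resists any number of components and of levels.

\section{$\Delta$-decomposition versus Positive Formulas}\label{Sect:Main}

Fix $s\geqslant2$, put $L=s^2$, and arrange the \emph{cells} $\Lambda=\{1,\ldots,L\}$ in $s$ \emph{rows} of length $s$. A \emph{transversal} is a set with exactly one cell from each row. The letters $R$ and $\sigma$ range over rows and transversals, respectively. With $\theta$ from Lemma~\ref{Lem:Tour}, define
\[
\eta=\eta_1=\frac1{L(L+2)},\qquad \eta_{l+1}=\theta(\eta_l)\quad(l\in\Lambda),\qquad \delta=\frac{\eta_{L+1}}2 .
\]
In particular, $\delta<\eta/2$ and $\delta L<1/2$.

Let $G$ be an instance of Lemma~\ref{Lem:Graph} for this $\delta$, with a vertex set $V$ of size $n$. For each cell $l$, let $\preceq_l$ be the relation on $V$ given by Lemma~\ref{Lem:Tour} for $\eta_l$. Write $x\sqsubseteq_l x'$ if either $x=x'$, or $x$ and $x'$ are adjacent and $x\preceq_l x'$. This relation is again reflexive and antisymmetric.

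The construction starts from the fact that two arrays in $V^\Lambda$ either differ throughout some row or agree on some transversal. If their entries in each cell are equal or adjacent, such a row or transversal can be found by comparing only the colours of the entries. We turn this into a function that is defined without reference to a colouring.

\begin{definition}[The DNF of a Graph]
Take variables $q_{l,x}$ for $l\in\Lambda$ and $x\in V$, variables $y_u$ for all rows $R$ and $u\in V^R$, and variables $z_u$ for all transversals $\sigma$ and $u\in V^\sigma$. The \emph{guard} $g_l(x')$ is the conjunction of all $q_{l,x}$ with $x\not\sqsubseteq_l x'$. The \emph{local terms} are
\begin{align*}
Y(u,S)&=y_u\wedge\bigwedge_{l\in R}g_l(u_l)\wedge\bigwedge_{l\in R\setminus S}q_{l,u_l} &&(u\in V^R,\ S\subseteq R),\\
Z(u)&=z_u\wedge\bigwedge_{l\in\sigma}g_l(u_l) &&(u\in V^\sigma).
\end{align*}
The DNF $\varphi_G$ is the disjunction, over all $u\in V^\Lambda$ and $S\subseteq\Lambda$, of the terms
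\[
T(u,S)=\bigwedge_R Y(u|_R,S\cap R)\ \wedge\bigwedge_{\sigma\subseteq S}Z(u|_\sigma).
\]
\end{definition}

The next two lemmas treat the two cases of Lemma~\ref{Lem:Graph}. Constants hidden by $O(\cdot)$ depend only on $s$.

\begin{lemma}[Small Components from a Colouring]\label{Lem:Upper}
In case (Y), $\varphi_G$ is equivalent to a conjunction of at most $n$ positive DNFs, each of size $O(n^{s+1})$.
\end{lemma}
\begin{proof}
Let $\chi$ be a proper colouring of $G$ with at most $n^\delta$ colours. Let $c$ assign a colour $c_l$ to each cell $l$. For a tuple $u$, let $M_c(u)$ be the set of cells $l$ in its domain with $\chi(u_l)=c_l$. For $Q\subseteq R$, and for each $\sigma$, define
\begin{align*}
\alpha^c_{R,Q}&=\bigvee\{Y(u,S)\mid u\in V^R,\ S\subseteq R,\ S\cap M_c(u)=Q\},\\
\beta^c_\sigma&=\bigvee\{Z(u)\mid u\in V^\sigma,\ M_c(u)=\sigma\},
\end{align*}
where an empty disjunction is false. Put
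\begin{equation}\label{Eq:PhiC}
\varphi^c=\bigvee_{Q\subseteq\Lambda}\Big(\bigwedge_R\alpha^c_{R,Q\cap R}\wedge\bigwedge_{\sigma\subseteq Q}\beta^c_\sigma\Big).
\end{equation}
We claim that $\varphi_G\equiv\bigwedge_c\varphi^c$. The term $T(u,S)$ implies the disjunct of (\ref{Eq:PhiC}) with $Q=S\cap M_c(u)$, so $\varphi_G$ implies every $\varphi^c$.

Conversely, fix an assignment that satisfies every $\varphi^c$. Call a vertex $x$ \emph{live} at $l$ if $g_l(x)$ is true and $q_{l,x}$ is false. By the definition of guards,
\begin{equation}\label{Eq:Live}
\text{if $x$ is live at $l$ and $g_l(x')$ is true, then $x\sqsubseteq_l x'$.}
\end{equation}
By antisymmetry, at most one vertex is live at $l$. Let $c_l$ be its colour, or an arbitrary colour if there is none.

For this $c$, take a set $Q$ whose disjunct in (\ref{Eq:PhiC}) is true, and choose a true term in each $\alpha^c_{R,Q\cap R}$. The rows are disjoint, so these choices give $u\in V^\Lambda$ and $S\subseteq\Lambda$ such that all $Y(u|_R,S\cap R)$ are true and $S\cap M_c(u)=Q$. Let $S^*$ be the set of cells $l$ for which $q_{l,u_l}$ is false. Then $S^*\subseteq S$, and all $Y(u|_R,S^*\cap R)$ are true. For $l\in S^*$, the vertex $u_l$ is live at $l$ and hence has colour $c_l$. Thus $S^*\subseteq Q$.

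Now let $\sigma\subseteq S^*$. Since $\beta^c_\sigma$ is true, some $Z(u')$ with $u'\in V^\sigma$ and $M_c(u')=\sigma$ is true. For each $l\in\sigma$, (\ref{Eq:Live}) shows that $u_l$ and $u'_l$ are equal or adjacent. They have the same colour, so they are equal. Hence $Z(u|_\sigma)$ is true. It follows that $T(u,S^*)$ is true, which proves the claim.

Expression (\ref{Eq:PhiC}) is a positive function of the $a=s2^s+s^s$ DNFs $\alpha^c_{R,Q}$ and $\beta^c_\sigma$. Writing this function in CNF expresses $\varphi^c$ as a conjunction of at most $2^a$ disjunctions of local terms. None of them is empty, since $\varphi_G$ is satisfiable. There are $an^s$ local terms, each with at most $sn+1$ variables, so each disjunction has size $O(n^{s+1})$. Over all $c$, we obtain at most $2^an^{\delta L}\leqslant n$ of them. \qed
\end{proof}

For the lower bound, we view a formula as a way of finding a variable that separates a pair of assignments \cite{KW}. The argument builds on the simulation method of \cite{RM} and its version for equality due to Loff and Mukhopadhyay \cite{LM}. Here unequal entries must also stay related by $\sqsubseteq_l$, and we need to control size with almost no loss in the exponent. Lemmas~\ref{Lem:Graph} and~\ref{Lem:Tour} serve the first purpose, and Lemma~\ref{Lem:Cover} the second.

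\begin{lemma}[Formula Lower Bound]\label{Lem:Lower}
In case (N), every positive formula equivalent to $\varphi_G$ has size at least $n^{L-s-2}$.
\end{lemma}
\begin{proof}
For $u\in V^\Lambda$, let $A(u)$ be the set of variables of $T(u,\Lambda)$. It satisfies $\varphi_G$. For $v\in V^\Lambda$, let $B(v)$ be the assignment in which exactly the following variables are false:
\begin{itemize}
\item $q_{l,v_l}$, for every cell $l$;
\item $y_w$, for every row $R$ and every $w\in V^R$ that differs from $v$ in all cells of $R$;
\item $z_{v|_\sigma}$, for every transversal $\sigma$.
\end{itemize}
The assignment $B(v)$ falsifies $\varphi_G$. Indeed, if it satisfied $T(u,S)$, each row would contain a cell $l$ with $u_l=v_l$. Such a cell lies in $S$, because $q_{l,u_l}$ is false. So $u$ and $v$ would agree on a transversal $\sigma\subseteq S$, and the variable $z_{u|_\sigma}$ of $T(u,S)$ would be false.

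Let $F_0$ be a positive formula equivalent to $\varphi_G$. We may assume that $|F_0|\leqslant n^L$. Take $W$ from (N) and put $h=n^\eta$. For large $n$ we have $h\geqslant80Ln^\delta$.

\medskip\noindent\emph{States.}
A state labels each cell as \emph{free}, \emph{tied}, or \emph{split}. Let $I$ be the set of free cells. The state also includes a positive formula $F$, a set $D\subseteq W^I$, and arrays $u^d,v^d\in V^\Lambda$ for each $d\in D$. We require the following.
\begin{itemize}
\item[(1)] $D$ is $h^{|I|}$-thick.
\item[(2)] $F$ separates $(A(u^d),B(v^d))$ for all $d\in D$.
\item[(3)] If $l$ is free, then $u^d_l=v^d_l=d_l$. If $l$ is tied, then $u^d_l=v^d_l$, and this vertex does not depend on $d$.
\item[(4)] If $l$ is split, then $v^d_l\preceq_l u^d_l$ for all $d\in D$, and $v^d_l$ is adjacent to $u^{d'}_l$ for all $d,d'\in D$.
\item[(5)] Every row contains a free cell or a tied cell, but not both.
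\end{itemize}
Initially all cells are free, $F=F_0$, $D=W^\Lambda$, and $u^d=v^d=d$. This is a state because $|W|\geqslant n^{1-\delta}\geqslant h^L$.

\medskip\noindent\emph{In a state with a free cell, $F$ is not a single variable.}
A variable $q_{l,x}$ separates $(A(u),B(v))$ only if $v_l=x\not\sqsubseteq_l u_l$. Conditions (3) and (4) exclude this. A variable $y_w$ separates the pair only if $u$ and $v$ differ throughout a row, which (3) and (5) exclude. Finally, suppose that $F=z_w$ with $w\in V^\sigma$. Then $u^d|_\sigma=v^d|_\sigma=w$ for all $d\in D$. Take a row with a free cell, and let $l$ be the cell of $\sigma$ in that row. It is not tied, by (5), and not split, by (4). So it is free and $d_l=w_l$ for all $d\in D$, contrary to (1).

\medskip
While $j=|I|\geqslant1$, we perform the first applicable step below and track the ratio $|D|/|F|$.

\medskip\noindent\emph{Step 1: some cell $l$ is the only free cell of its row.}
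Keep the tuples of $D$ with the most frequent value in coordinate $l$, together with their arrays. Delete that coordinate and label $l$ as tied. By Lemma~\ref{Lem:Thick}(a), this gives a state. The ratio decreases by a factor of at most $n$.

\medskip\noindent\emph{Step 2: $|D|\geqslant40Lh^{j+1}|D_{-l}|$ for all $l\in I$.}
Some formula $F'$ from Lemma~\ref{Lem:Cover} separates the pairs belonging to a set $E\subseteq D$ with $|E|\geqslant|D|/(20h)$. We have $|E|\geqslant2Lh^j|E_{-l}|$ for all $l\in I$. By Lemma~\ref{Lem:Thick}(b), $E$ has an $h^j$-thick subset $D'$ with $|D'|\geqslant|D|/(40h)$. Replace $D,F$ by $D',F'$. The new state has a free cell, so $F'$ is not a variable and $|F'|\leqslant|F|/h$. The ratio decreases by a factor of at most $40$.

\medskip\noindent\emph{Step 3: $|D_{-l}|>|D|/(40Lh^{j+1})$ for some $l\in I$.}
Take $e\in D_{-l}$ and list the elements of its $l$-line in any order. There are at least $h=n^{\eta_1}$ of them. For $i=1,\ldots,L$ in turn, apply Lemma~\ref{Lem:Tour} for $\preceq_i$ to the pairs $(v^d_i,u^d_i)$, and pass to the resulting sublist. The hypothesis $v^d_i\preceq_i u^d_i$ holds by (3) and (4). We end with at least $n^{\eta_{L+1}}>n^\delta$ elements such that
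\[
v^d_i\preceq_i u^{d'}_i\quad\text{for all $i\in\Lambda$, whenever $d$ precedes $d'$.}
\]
Their $l$-th coordinates are distinct vertices of $W$. By (N), some $d$ precedes some $d'$ with $d_l$ adjacent to $d'_l$. Put $v^e=v^d$ and $u^e=u^{d'}$.

The formula $F$ accepts $A(u^e)$ and rejects $B(v^e)$. The new arrays satisfy (3) on the tied cells and on $I\setminus\{l\}$. They satisfy (4) on the cells already split: the order condition was just arranged, and adjacency is inherited. In cell $l$, the vertices $v^e_l$ and $u^e_l$ are adjacent and $v^e_l\preceq_l u^e_l$.

After doing this for every $e$, choose a biclique of $G$ that contains $(v^e_l,u^e_l)$ for all $e$ in a set $E\subseteq D_{-l}$ with $|E|\geqslant n^{-\delta}|D_{-l}|$. On $E$, condition (4) holds for $l$ as well. Since $D_{-l}$ is $h^j$-thick, for every $i\in I\setminus\{l\}$ we have
\[
|E|\geqslant n^{-\delta}h^j|E_{-i}|\geqslant2Lh^{j-1}|E_{-i}|.
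\]
Replace $D$ by an $h^{j-1}$-thick subset of $E$ with at least $|E|/2$ elements, and label $l$ as split. Condition (5) is preserved because Step 1 was not applicable. The ratio decreases by a factor of at most $80Ln^\delta h^{j+1}\leqslant h^{L+2}$.

\medskip\noindent\emph{Counting.}
Step 1 is performed at most $s$ times and Step 3 at most $L$ times. Step 2 divides the size of the formula by at least $n^\eta$, so it is performed at most $L/\eta$ times. The process therefore ends with $I=\varnothing$, where $|D|=1$ and $|F|\geqslant1$. Since $h^{L(L+2)}=n$, we obtain
\[
1\ \geqslant\ \frac{n^{(1-\delta)L}}{|F_0|}\cdot n^{-s}\cdot n^{-1}\cdot40^{-L/\eta}.
\]
As $\delta L<1/2$, this gives $|F_0|\geqslant n^{L-s-2}$ for large $n$. \qed
\end{proof}

\begin{theorem}[Hardness of Compact Decomposition]\label{Thm:Main}
Fix $0<\eps<1/2$. Given an irredundant positive DNF $\varphi$ of size $N$ and a set $\Delta$ for which it is $\Delta$-decomposable, it is NP-hard to distinguish the following cases:
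\begin{itemize}
\item[a.] $\varphi$ has a $\Delta$-decomposition, with the finest partition, of size at most $N^\eps$;
\item[b.] every positive formula equivalent to $\varphi$ has size at least $N^{1-\eps}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $s$ with $(s+4)/s^2\leqslant\eps$ and construct $\varphi_G$. Delete its redundant terms and add $n$ new variables $p_1,\ldots,p_n$ to every remaining term. Call the result $\varphi$, and let $\Delta$ consist of its variables other than the $p_i$. This takes polynomial time. The DNF $\varphi$ is $\Delta$-decomposable, and its finest partition is $\{p_1\},\ldots,\{p_n\}$.

An inclusion $T(u',S')\subseteq T(u,S)$ forces $u'=u$, by the $y$-variables. It also forces $S'\supseteq S$, since $q_{l,u_l}$ occurs in $T(u,S)$ exactly when $l\notin S$. So no term $T(u,\Lambda)$ is deleted. Neither is any term $T(u,\Lambda\setminus\{l\})$, because it lacks the $z$-variables of the transversals through $l$. Thus all variables of $\varphi_G$ belong to $\Delta$, and $\varphi$ has between $n^L$ and $2^Ln^L$ terms, each of size $O(n)$. Hence
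\[
n^L\leqslant N\leqslant n^{L+2}.
\]

In case (Y), take the DNFs from Lemma~\ref{Lem:Upper}, repeating some if necessary to obtain exactly $n$. Add $p_i$ to every term of the $i$-th one. This is a $\Delta$-decomposition of $\varphi$ with the finest partition. Its size is $O(n^{s+2})$, which is at most $n^{s+3}\leqslant N^\eps$.

In case (N), setting all $p_i$ to $1$ turns a positive formula for $\varphi$ into one for $\varphi_G$ without increasing its size. By Lemma~\ref{Lem:Lower}, this size is at least $n^{L-s-2}\geqslant N^{1-(s+4)/(L+2)}\geqslant N^{1-\eps}$. \qed
\end{proof}

\begin{corollary}[Limits of Positive Minimization]
Fix $0<\eps<1$ and assume $\mathrm{P}\neq\mathrm{NP}$. For irredundant positive DNFs of size $N$, no polynomial time algorithm approximates any of the following within a factor of $N^{1-\eps}$:
\begin{itemize}
\item[a.] the least size of a $\Delta$-decomposition, whether $\Delta$ is given or may be chosen;
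\item[b.] the least size of an equivalent positive formula.
\end{itemize}
Nor can such an algorithm always output an equivalent positive formula whose size is within this factor of the smallest $\Delta$-decomposition for a given $\Delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{Thm:Main} with $\eps/3$. A $\Delta$-decomposition, for any $\Delta$, is a positive formula of the same size. So all these minima are at most $N^{\eps/3}$ in the first case, while every equivalent positive formula has size at least $N^{1-\eps/3}$ in the second. Since $N^{1-\eps}\cdot N^{\eps/3}<N^{1-\eps/3}$, any of the algorithms described would distinguish the two cases. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{Pon}
Ponomaryov, D.:
A polynomial time delta-decomposition algorithm for positive DNFs.
arXiv:1805.08177 (2018)

\bibitem{EP}
Emelyanov, P., Ponomaryov, D.:
Algorithmic issues of conjunctive decomposition of boolean formulas.
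Programming and Computer Software \textbf{41}(3) (2015) 162--169

\bibitem{BU}
Buchfuhrer, D., Umans, C.:
The complexity of Boolean formula minimization.
Journal of Computer and System Sciences \textbf{77}(1) (2011) 142--153

\bibitem{GHM}
Goldsmith, J., Hagen, M., Mundhenk, M.:
Complexity of DNF minimization and isomorphism testing for monotone formulas.
Information and Computation \textbf{206}(6) (2008) 760--775

\bibitem{MG}
Makhija, N., Gatterbauer, W.:
Minimally factorizing the provenance of self-join free conjunctive queries.
arXiv:2105.14307 (2021)

\bibitem{CRGS}
Cavalar, B., de Rezende, S.F., Gray, M., Santhanam, R.:
ETH-hardness of learning monotone circuits and approximating their size.
arXiv:2607.12331 (2026)

\bibitem{FK}
Feige, U., Kilian, J.:
Zero knowledge and the chromatic number.
Journal of Computer and System Sciences \textbf{57}(2) (1998) 187--199

\bibitem{Zuc}
Zuckerman, D.:
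Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
Theory of Computing \textbf{3} (2007) 103--128

\bibitem{GL}
Guruswami, V., Lee, E.:
Strong inapproximability results on balanced rainbow-colorable hypergraphs.
Combinatorica \textbf{38}(3) (2018) 547--599

\bibitem{Abb}
Abbott, H.L.:
Lower bounds for some Ramsey numbers.
Discrete Mathematics \textbf{2}(4) (1972) 289--293

\bibitem{BB}
Bonet, M.L., Buss, S.R.:
Size-depth tradeoffs for Boolean formulae.
Information Processing Letters \textbf{49}(3) (1994) 151--155

\bibitem{RM}
Raz, R., McKenzie, P.:
Separation of the monotone NC hierarchy.
Combinatorica \textbf{19}(3) (1999) 403--435

\bibitem{KW}
Karchmer, M., Wigderson, A.:
Monotone circuits for connectivity require super-logarithmic depth.
SIAM Journal on Discrete Mathematics \textbf{3}(2) (1990) 255--265

\bibitem{LM}
Loff, B., Mukhopadhyay, S.:
Lifting theorems for equality.
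In: STACS 2019. Volume 126 of LIPIcs (2019) 50:1--50:19

\end{thebibliography}

\end{document}
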